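# A SHORT PROOF OF COPYRIGHT AND RECONSTRUCTION PROTECTION FROM MAX INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that piecewise information limited (PIL) training prevents regurgitation of a record and extraction of that record by short programs. The known proof tracks posterior entropy through a chain rule for approximate max information. Ours applies the definition of max information directly and takes a union bound. It covers both guarantees at once and reduces the failure probability from $O(\sqrt{\beta+\beta'})$ to $O(\beta+\beta')$. The original statement conditions on entries chosen in a data dependent way, and this can be read in two ways. Under the reading used in the original proof, we prove the theorem for all parameters and for every rule of choice. Under the literal reading, which maximizes over $N$ fixed index sets, the theorem is false in general. We prove it for $\beta'\le N^{-2}$ and show that this threshold is sharp up to a constant factor for group sizes up to a third of the dataset.

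## 1 INTRODUCTION

A trained model can reproduce its training data, either directly or after a little post-processing. The manuscript *A Framework for Copyright and Reconstruction Protection via Max Information* (Anonymous, 2027), which we call the source paper, introduces PIL algorithms to control both risks. Its main result, Theorem 1, says that a record which is hard to guess from all but a few dataset entries remains hard to guess from the model.

In this note we reprove that result from the definitions. Both risks concern one kind of event: a short list computed from the model contains a reconstruction of the record. We bound the probability of this event directly.

**Copyright protection.** Formal guarantees for generative models were proposed by Vyas et al. (2023) and Cohen (2025). The source paper's guarantee allows many entries to depend on the protected work, and its proof is the only one we know. The definitions below are taken from that paper, as is the idea that shuffling hides the positions of the informative entries.

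**Data Reconstruction.** Bounding an attack by the success of the best blind guess is standard under differential privacy (Bhowmick et al., 2018; Balle et al., 2022). The closest statement to our Lemma 1 is Lemma 3.1 of Kulynych et al. (2025), which treats $f$-differential privacy with one unknown entry and the others fixed.

**Max Information.** Dwork et al. (2015) introduced approximate max information in order to transfer probability bounds from fixed outputs to data dependent ones. They also used union bounds over short descriptions. We use both ideas. The same comparison with a product distribution underlies converse bounds for list decoding (Kostina & Verdú, 2013).

**Selected Data.** Learning that certain entries were selected can reveal more than learning their values. This is the Monty Hall phenomenon, studied by Heitjan & Rubin (1991) and Grünwald & Halpern (2003). Our counterexample is an instance of it.

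### 1.1 Our Contribution: One Bound for Both Guarantees

**The Model.** A record $R$, a dataset $S=(X_1,\dots,X_n)$ and a prompt $P$ have an arbitrary joint distribution. This includes the two stage sampling model of the source paper. As in its proofs, random variables are discrete. The training procedure $\mathcal T$ receives a uniformly random permutation of $S$ and returns a model $h$. The permutation and the coins of all algorithms are fresh and independent. Logarithms have base 2, and $\beta,\beta'\in[0,1]$.

**Definition 1** (Dwork et al., 2015). *Let $Y'$ have the law of $Y$ and be independent of $V$. The $\beta$-approximate max information satisfies $I_\infty^\beta(V;Y)\le\alpha$ if and only if, for every set $\mathcal O$,*
$$\mathbb P[(V,Y)\in\mathcal O]\le\beta+2^\alpha\,\mathbb P[(V,Y')\in\mathcal O].\tag{1}$$

**Definition 2** (Anonymous, 2027). *A mechanism on $n$ inputs is $(\alpha,\beta,k)$-PIL if the following holds. Whenever at most $k$ specified positions are filled by an arbitrarily distributed tuple $V$, and the other positions by constants, the output $Y$ satisfies $I_\infty^\beta(V;Y)\le\alpha$.*

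**A Shorter Proof.** The source paper uses four auxiliary results:

- a posterior entropy bound (its Lemma 4);
- a chain rule for approximate max information (its Lemma 12);
- a characterization of approximate max divergence by trimmed distributions (its Lemma 13);
- a conversion from description length to max information (its Lemma 3).

We need none of them, and we invoke no outside result. The square roots in the original bounds come from applying Markov's inequality to posteriors given the model. We never form those posteriors, so the square roots disappear.

**Scope.** Theorem 1 below proves the result in full under the reading that the original proof uses. We do not prove the literal reading for all parameters, because it is false. Theorem 2 gives a counterexample and proves that reading in a range that is essentially optimal.

## 2 PROTECTION GUARANTEES FROM SHORT LISTS

Let $\mathsf{Rec}(r)$ be the set of outputs that count as a reconstruction of $r$. The baseline difficulty of a record is measured as follows.

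**Definition 3** (Anonymous, 2027). *The smooth reconstruction entropy of $R$ is given by*
$$2^{-H^{\beta'}_{\mathsf{Rec}}(R)}=\inf_{\mathcal E:\ \mathbb P[R\in\mathcal E]\le\beta'}\ \sup_x\ \mathbb P[R\notin\mathcal E,\ x\in\mathsf{Rec}(R)].$$
*We write $H^{\beta'}_{\mathsf{Rec}}(R\mid W=w)$ for the same quantity under the conditional law.*

A programming language $\mathcal L$ may depend on the data distribution but not on the realized data. Description lengths are measured in bits, so at most $2^{L+1}$ programs have length at most $L$. We set $\alpha(0)=0$, although any nonnegative value would do.

**Two readings of the entropy.** Let $X_{\notin s}$ be the multiset of entries with indices outside $s$. (All our results also hold if these entries keep their indices.) The source paper states its guarantees in terms of
$$H^*=\max_{s\subseteq[n],\,|s|\le K}\big\{H^{\beta'}_{\mathsf{Rec}}(R\mid X_{\notin s}=x_{\notin s},P=p)-\alpha(|s|)\big\}-1,$$
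evaluated at the realized dataset and prompt. Read literally, each entropy is computed with $s$ held fixed, and the maximum is taken afterwards. We call this quantity $H^{\max}$.

The original proof (Appendix C.1.1 there) lets $\sigma$ be the maximizing set, which is random. It conditions on the value of the random variable $X_{\notin\sigma}$ and identifies $H^*$ with the quantity computed from the resulting law of $R$. That quantity is
$$H^{\mathrm{sel}}=H^{\beta'}_{\mathsf{Rec}}(R\mid W=w)-\alpha(|\sigma|)-1,\qquad W=(X_{\notin\sigma},P),$$
evaluated at the realized value $w$ of $W$.

The two quantities agree when the act of selection says nothing further about $R$. The definition of $H^{\mathrm{sel}}$ makes sense for any *selection rule*, meaning any random set $\sigma\subseteq[n]$ with $|\sigma|\le K$ that is chosen before the shuffle. Both the set and its size may depend on $(R,S,P)$.

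### 2.1 Protection Against Regurgitation and Extraction

**Theorem 1.** *Let $K\in[n]$, and let $\mathcal T$ be $(\alpha(k),\beta,k)$-PIL for every $k\in[K]$. For every selection rule $\sigma$, including the maximizer above, the following hold.*

1. ***Regurgitation Prevention:*** $\ \mathbb P[h(P)\in\mathsf{Rec}(R)\mid H^{\mathrm{sel}}\ge\log(1/\beta')]\le\beta+\tfrac32\beta'$.

2. ***Extraction Difficulty:*** *For every language $\mathcal L$, the probability that some program of length at most $H^{\mathrm{sel}}-2\log(1/\beta')$ maps $(h,P)$ into $\mathsf{Rec}(R)$ is at most $\beta+\beta'+\beta'^2$.*

The proof is in Appendix A.1. For a fixed model, a list of guesses rarely contains a reconstruction, by Definition 3 and a union bound. The PIL property transfers this estimate to the trained model.

The source paper's bounds are $2\sqrt{\beta'+2\beta}$ and $2\sqrt{\beta'+4\beta}$, respectively. They are trivial unless $\beta'\le1/4$. In that range both of ours are at most $\beta+\frac32\sqrt{\beta'}$, and Cauchy–Schwarz gives
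$$\beta+\tfrac32\sqrt{\beta'}\le\sqrt\beta+\tfrac32\sqrt{\beta'}\le\sqrt{\tfrac12+\tfrac94}\,\sqrt{2\beta+\beta'}\le2\sqrt{\beta'+2\beta}.\tag{2}$$
Theorem 1 therefore implies the original bounds, with the same thresholds.

### 2.2 Protection Against Informed Adversaries

The source paper's generic version, its Theorem 5, replaces the prompt by arbitrary side information and also gives $X_{\notin\sigma}$ to the adversary and the programs. Our proof allows this without change. That version also lowers the threshold in part 1 to $\log(1/\sqrt{\beta'})$. With this threshold on $H^{\mathrm{sel}}$ we obtain $\beta+\beta'+\frac12\sqrt{\beta'}$, which is again covered by (2).

### 2.3 Maximizing Over Fixed Index Sets

We now turn to the literal reading. Let $N=\sum_{k=0}^K\binom nk$ and $m=\binom nK$.

**Theorem 2.** *Replace $H^{\mathrm{sel}}$ by $H^{\max}$ in the two probabilities of Theorem 1.*

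1. ***Upper Bound:*** *They are at most $\beta+\frac32N\beta'$ and $\beta+N(\beta'+\beta'^2)$, respectively. In particular, the source paper's Theorem 1 holds literally, for every $\beta$, when $\beta'\le N^{-2}$.*

2. ***Counterexample:*** *For every $\beta'\in(0,1)$ there is an instance with $\alpha\equiv0$ and $\beta=0$ in which both probabilities equal*
$$q=\frac{m\beta'}{m\beta'+1-\beta'}.$$
*This exceeds the claimed bound $2\sqrt{\beta'}$ whenever $16m^{-2}\le\beta'\le1/16$.*

The proof is in Appendix A.2. For example, $n=99$, $K=1$ and $\beta'=1/100$ give failure probability $1/2$ against a claimed bound of $1/5$.

If $K\le(n+1)/3$, each term of the sum defining $N$ is at least twice the previous one, so $N\le2m$. The literal statement is then true for $\beta'\le N^{-2}$ and false for $64N^{-2}\le\beta'\le1/16$.

**Keeping the maximum.** Part 1, applied with $\beta'/N$ in place of $\beta'$, repairs the literal statement for all parameters. Both failure probabilities are then at most $\beta+\frac32\beta'$. The price is less smoothing, $\log N$ more bits in the entropy threshold, and $2\log N$ fewer bits of program length.

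## 3 FUTURE WORK

Applying Theorem 1 requires a lower bound on an entropy that accounts for the selection. Theorem 2 avoids this by paying for the worst possible selection. It would be useful to identify sampling and deduplication procedures for which a natural rule, such as selecting the near copies of a record, costs much less.

## AI USE STATEMENT

An AI system produced the proofs and text of this note. The proofs have not been machine checked.

## A SUPPLEMENT TO SECTION 2

### A.1 Generic Form of the Guarantee

Let $\mathcal M$ be $(\alpha(k),\beta,k)$-PIL for every $k\in[K]$, and let $Y$ be its output on the shuffled dataset. Fix a selection rule $\sigma$.

A *view* is a random variable $W$ that determines the multiset $X_{\notin\sigma}$ and is generated before the shuffle. The latter means that $(R,S,\sigma,W)$ is independent of the shuffle and of all coins. A value $w$ of the view determines $k=|\sigma|$, and we put
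$$H(w)=H^{\beta'}_{\mathsf{Rec}}(R\mid W=w)-\alpha(k)-1.$$

**Theorem 3.** *Fix a value $w$ of a view $W$. For each output $y$, let $\Lambda(y)$ be a list of at most $\ell$ guesses. Let $\mathsf{Hit}$ be the event that $\Lambda(Y)$ contains an element of $\mathsf{Rec}(R)$. Then*
$$\mathbb P[\mathsf{Hit}\mid W=w]\le\beta+\beta'+\ell\,2^{-H(w)-1}.$$

*Proof of Theorem 1.* Take $Y=h$ and $W=(X_{\notin\sigma},P)$, so that $H^{\mathrm{sel}}=H(W)$. Fix the coins used to run the model and the programs; we average over them at the end. Fix a value $w$, which includes the prompt $p$.

For part 1, take $\Lambda(h)=\{h(p)\}$ and $\ell=1$. If $H(w)\ge t$, Theorem 3 gives the bound $\beta+\beta'+2^{-t-1}$. Average over such $w$, with $t=\log(1/\beta')$.

For part 2, let $\Lambda(h)$ list the outputs on $(h,p)$ of all programs of length at most $H(w)-2\log(1/\beta')$. We may take $\ell=\beta'^2\,2^{H(w)+1}$, so Theorem 3 gives $\beta+\beta'+\beta'^2$. Average over all $w$. (If $H(w)=\infty$, every finite set of programs obeys the bound $\beta+\beta'$, and we pass to the limit.) □

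The lists may depend on all of $w$, and $t$ is arbitrary. This proves the claims of Section 2.2 as well.

#### A.1.1 Proof of Theorem 3

We first compare the actual output with a fixed one.

**Lemma 1.** *For every set $\mathcal O$ of pairs of a record and an output,*
$$\mathbb P[(R,Y)\in\mathcal O\mid W=w]\le\beta+2^{\alpha(k)}\sup_y\mathbb P[(R,y)\in\mathcal O\mid W=w].$$

*Proof.* Condition on $W=w$. Let $Z$ be the shuffled dataset with the $k$ entries that came from $\sigma$ overwritten by a new symbol $\star$. Whatever the values of $R$, $S$ and $\sigma$, the string $Z$ is a uniformly random ordering of the same multiset, namely $X_{\notin\sigma}$ together with $k$ stars. Hence $Z$ is independent of $R$. Conditioning further on $Z=z$ leaves the right side unchanged, so it suffices to prove the inequality under this conditioning.

Let $V$ be the tuple of entries under the stars. Their positions and all other inputs are now fixed, so $I_\infty^\beta(V;Y)\le\alpha(k)$ by Definition 2. (For $k=0$ this is trivial.) Let $Y'$ have the law of $Y$ and be independent of $(R,V)$, and set
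$$f(v,y)=\mathbb P[(R,y)\in\mathcal O\mid V=v].$$
The mechanism's coins are fresh, so $R$ and $Y$ are independent given $V$. Applying (1) to the sets $\{f>u\}$ and integrating over $u\in[0,1]$ gives
$$\mathbb P[(R,Y)\in\mathcal O]=\mathbb E f(V,Y)\le\beta+2^{\alpha(k)}\,\mathbb E f(V,Y')=\beta+2^{\alpha(k)}\,\mathbb P[(R,Y')\in\mathcal O].$$
Since $Y'$ is independent of $R$, the last probability is at most $\sup_y\mathbb P[(R,y)\in\mathcal O]$. □

*Proof of Theorem 3.* Let $\mathcal E$ be any set of records, and let
$$\mathcal O=\{(r,y):\ r\notin\mathcal E,\ \Lambda(y)\cap\mathsf{Rec}(r)\ne\emptyset\}.$$
On $\mathsf{Hit}$, either $R\in\mathcal E$ or $(R,Y)\in\mathcal O$. Lemma 1 and a union bound over $\Lambda(y)$ give
$$\mathbb P[\mathsf{Hit}\mid W=w]\le\beta+\mathbb P[R\in\mathcal E\mid W=w]+\ell\,2^{\alpha(k)}\sup_x\mathbb P[R\notin\mathcal E,\ x\in\mathsf{Rec}(R)\mid W=w].\tag{3}$$
Now restrict to sets $\mathcal E$ with $\mathbb P[R\in\mathcal E\mid W=w]\le\beta'$. By Definition 3, the infimum of the last term over these sets is $\ell\,2^{-H(w)-1}$. □

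### A.2 Proof of Theorem 2

**Upper bound.** For each fixed $s$ with $|s|\le K$, put
$$W_s=(X_{\notin s},P),\qquad H_s(v)=H^{\beta'}_{\mathsf{Rec}}(R\mid W_s=v)-\alpha(|s|)-1,$$
so that $H^{\max}=\max_sH_s(W_s)$. Let $\sigma$ be the first maximizer in some fixed order, and use the view $W=(\sigma,W_\sigma)$. On the event $W=(s,v)$ we have $H^{\max}=H_s(v)$. Take the lists from the proof of Theorem 1, with $H_s(v)$ in place of $H(w)$.

Multiply (3) by $\mathbb P[W=(s,v)]$. In its last two terms, enlarge the event $\{W=(s,v)\}$ to $\{W_s=v\}$. Optimizing over $\mathcal E$ with $\mathbb P[R\in\mathcal E\mid W_s=v]\le\beta'$ gives
$$\mathbb P[\mathsf{Hit},\,W=(s,v)]\le\beta\,\mathbb P[W=(s,v)]+\big(\beta'+\ell\,2^{-H_s(v)-1}\big)\,\mathbb P[W_s=v].\tag{4}$$

For regurgitation, let $t=\log(1/\beta')$ and $G=\{H^{\max}\ge t\}$. Sum (4) with $\ell=1$ over the pairs $(s,v)$ with $H_s(v)\ge t$. Each event $\{H_s(W_s)\ge t\}$ is contained in $G$, so
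$$\mathbb P[\mathsf{Hit}\cap G]\le\beta\,\mathbb P[G]+\tfrac32\beta'\sum_s\mathbb P[H_s(W_s)\ge t]\le\big(\beta+\tfrac32N\beta'\big)\mathbb P[G].$$

For extraction, the factor in parentheses in (4) is at most $\beta'+\beta'^2$. Summing over all pairs gives $\beta+N(\beta'+\beta'^2)$.

If $\beta'\le N^{-2}$, then $N\beta'\le\sqrt{\beta'}$, and $\beta'\le1/4$ because $N\ge2$. Both bounds are then at most $\beta+\frac32\sqrt{\beta'}$, and (2) applies.

**Counterexample.** Let $\mathsf{Rec}(r)=\{r\}$, let the prompt be empty, and fix an integer $d\ge2\log(1/\beta')+2$. Draw $(R,S)$ as follows.

- With probability $q$, set $R=0$ and let $S\in\{0,1\}^n$ be the indicator vector of a uniformly random set of size $K$.
- With probability $1-q$, let $R$ be uniform on $\{1,\dots,2^d\}$ and set $S=(0,\dots,0)$.

This fits the two stage model, with universe $\{R\}$ and a randomized sampler. The training procedure ignores its input and returns the model that always outputs $0$. It is $(0,0,k)$-PIL for every $k$. The language has a single program, of length one, which prints $0$.

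Fix $s$ of size $K$. The entries outside $s$ are all zero exactly when the second case occurs, or the first case occurs with random set $s$. Therefore
$$\mathbb P[R=0\mid X_{\notin s}\text{ is all zero}]=\frac{q/m}{q/m+1-q}=\beta'.$$
Every other value of $R$ has conditional probability at most $2^{-d}$. Taking $\mathcal E=\{0\}$ shows that this conditional law has smooth reconstruction entropy at least $d$.

Every possible dataset is zero outside some set of size $K$. Thus, with probability one,
$$H^{\max}\ge d-1\ge2\log(1/\beta')+1.$$
The entropy condition always holds, and the program is always within the length limit. Both the model and the program reconstruct $R$ exactly when $R=0$, which has probability $q$.

Finally, let $u=\sqrt{\beta'}$. If $16m^{-2}\le\beta'\le1/16$, then $u\le1/4$ and $1/(mu)\le1/4$, so
$$q>\frac{mu^2}{mu^2+1}=\frac{u}{u+1/(mu)}\ge2u.\qquad\square$$
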